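\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\q}{{\boldsymbol{q}}}
\newcommand{\omq}{{\boldsymbol{Q}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\back}{\mathsf{back}}
\newcommand{\forth}{\mathsf{forth}}
\newcommand{\OWLQL}{\textsl{OWL\,2\,QL}}

\begin{document}

\title{The Overhead of Datalog Rewriting with OWL\,2\,QL\\ and Linear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ontology-mediated queries (OMQs) with \OWLQL{} ontologies and linear conjunctive queries (CQs) are known to have nonrecursive datalog (NDL) rewritings of polynomial size. We show that the degree of this polynomial cannot be brought below~2. For every $\eps>0$, there are such OMQs of arbitrarily large size $N$ all of whose NDL-rewritings, of whatever width, have size at least $N^{2-\eps}$. Their ontologies can be chosen either to have depth $O(\eps^{-2})$ or to extend one fixed ontology with inclusions between unary predicates. For a single ontology (of infinite depth), we also construct linear CQs $\q$ such that materialising any datalog rewriting, recursive or not, takes at least $|\q|^{2-\eps}|\A|$ rule applications on suitable data instances $\A$. The exponent 2 is optimal in both results for OMQs with boundedly many binary predicates in the ontology and one answer variable, at an end of the CQ. On large data, the overhead is caused by rewriting itself: OMQs of this form can be answered directly in time $O(N^{1+\eps}|\A|)$ plus a polynomial in $N$.
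\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
 & size of NDL-rewritings & cost of datalog rewritings & direct answering\\\hline
CQ alone & $O(N)$ & $O(N|\A|)$ & $O(N|\A|)$\\
OMQ, upper bound & $O(N^2)$ & $O(N^2|\A|)$ & $O(N^{1+\eps}|\A|)+\textit{poly}(N)$\\
OMQ, lower bound & $N^{2-\eps}$ & $N^{2-\eps}|\A|$ &
\end{tabular}
\caption{Worst-case bounds for path OMQs of size $N$ whose ontologies have at most $\rho$ binary predicates, for any sufficiently large constant $\rho$ and any $\eps>0$.}
\label{tab:results}
\end{table}

In ontology-based data access, a conjunctive query (CQ) $\q$ is answered over a data instance $\A$ with the help of an ontology $\T$. For \OWLQL{} and the underlying \textsl{DL-Lite} logics~\cite{dllite}, the standard method is to compile the ontology-mediated query (OMQ) $(\T,\q)$ into a database query $\q'$, its rewriting, such that
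\begin{equation*}
\T,\A\models\q(\boldsymbol a)\quad\text{iff}\quad \A\models\q'(\boldsymbol a),\qquad\text{for all $\A$ and $\boldsymbol a$.}
\end{equation*}
Rewritings can be exponentially large even when written in nonrecursive datalog (NDL)~\cite{price}. They are polynomial if the CQs are trees with boundedly many leaves, or if both their treewidth and the ontology depth are bounded~\cite{treelike,jacm}. For these cases, Bienvenu et al.~\cite{source} constructed NDL-rewritings that can be computed and evaluated within the optimal complexity class, $\mathsf{NL}$ or $\mathsf{LOGCFL}$. They concluded that, in terms of complexity classes, ontologies of bounded depth add nothing to the price of CQ evaluation. In their experiments, with linear CQs and a fixed ontology of depth~1, the rewritings grew linearly.

Complexity classes do not register polynomial factors, and we ask how far these rewritings can be improved when such factors count. We consider the simplest shape: \emph{path OMQs}, whose CQ is linear and has one answer variable, at an end. Without an ontology, such a CQ is evaluated in time $O(|\q||\A|)$~\cite{yannakakis}. With an ontology, superpolynomial lower bounds are known for positive existential rewritings of linear CQs~\cite{treelike}, but we are not aware of any superlinear bound for their NDL-rewritings. Our results are collected in Table~\ref{tab:results}.

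Our first result is that path OMQs of size $N$ can require NDL-rewritings of size $N^{2-\eps}$, for any $\eps>0$. The bound is unconditional and does not restrict the width or depth of the rewriting. It holds for ontologies of depth $O(\eps^{-2})$, and so in the intersection of the three tractable classes of~\cite{source}. It also holds for ontologies with a fixed set of binary predicates, where size $O(N^2)$ is sufficient.

Our second result concerns evaluation. The engine used in~\cite{source} materialises every predicate of a rewriting, and the question is raised there whether better splitting strategies or program optimisation would speed this up. We give one ontology for which materialising \emph{any} datalog rewriting of certain path CQs $\q$ takes $|\q|^{2-\eps}|\A|$ rule applications in the worst case. This covers every data-independent optimisation whose output is a datalog program. In contrast, for each fixed ontology, path CQs can be answered directly in time $O(|\q|^{1+\eps}|\A|)+\textit{poly}(|\q|)$. On large data, rewriting followed by materialisation thus loses almost a factor of $|\q|$.

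As in~\cite{price,jacm}, the size bound comes from a bound on monotone circuits. Our function has a variable for each of the $n$ vertices of a layered graph and asks whether the vertices set to 1 contain a path through all layers. For most dense graphs, almost quadratic bounds follow by counting, but those graphs cannot be described by an OMQ of size close to $n$. For succinct graphs without large bicliques, the method of Nechiporuk and Mehlhorn~\cite{nechiporuk,mehlhorn} applies to circuits that output all neighbours of a given set of vertices. It does not apply to circuits with one output, which can exploit conjunctions in unexpected ways~\cite{jukna}. The new ingredient is a chain of biclique-free transitions whose degrees fall gradually from almost $n$ to $1$ and then rise again. Its analysis borrows critical assignments from Haken~\cite{haken}. The removal of small error sets and the passage to spread families come from the method of approximations~\cite{razborov} and from lifting~\cite{ggks,sunflowers}.

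Section~\ref{sec:prelims} fixes terminology, and Section~\ref{sec:upper} gives the upper bounds. The lower bound on size is proved in Section~\ref{sec:size}, and the one for a fixed ontology in Section~\ref{sec:fixed}. Section~\ref{sec:concl} lists what remains open. Two lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelims}

We follow the definitions of~\cite{source}. An \emph{ontology} $\T$ is a finite set of universally quantified axioms $\tau(x)\to\tau'(x)$, $\varrho(x,y)\to\varrho'(x,y)$ and $\varrho(x,x)$. Here $\varrho,\varrho'$ are binary predicates or their inverses, and $\tau(x),\tau'(x)$ have the form $\top$, $A(x)$ or $\exists y\,\varrho(x,y)$. As in~\cite{source}, we leave out axioms with $\bot$ and predicates that hold for all pairs, and assume that $\T$ contains $A_\varrho(x)\leftrightarrow\exists y\,\varrho(x,y)$ for each of its $\varrho$. An axiom $A(x)\to\exists y\,\varphi$, with $\varphi$ a conjunction of atoms $P(x,y)$, $P(y,x)$ and $B(y)$, abbreviates $A(x)\to\exists y\,P_\varphi(x,y)$ and the inclusions saying that the fresh predicate $P_\varphi$ implies each conjunct.

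A \emph{data instance} $\A$ is a finite set of unary and binary ground atoms, and $|\A|$ is their number. The atom $\top(x)$ holds for all its individuals. A \emph{path CQ} $\q(z_n)$ has the path $z_0,\dots,z_n$ as its Gaifman graph and $z_n$ as its only answer variable. A \emph{path OMQ} is a pair $\omq=(\T,\q)$ with such a $\q$. The size $|\cdot|$ of a query, ontology or program is the number of symbols in it.

An individual $a$ is a \emph{certain answer} to $\omq$ over $\A$ if $\T,\A\models\q(a)$. Equivalently, $\q$ has a homomorphism with $z_n\mapsto a$ to the \emph{canonical model} (chase) $\mathcal C_{\T,\A}$. This model consists of the entailed atoms over the individuals and, for each entailed $A_\varrho(a)$, a tree of labelled nulls that is attached to $a$ and depends only on $\varrho$. The \emph{depth} of $\T$ is the supremum of the distances from nulls to their individuals. Any homomorphically equivalent structure can be used in place of $\mathcal C_{\T,\A}$.

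A \emph{datalog program} $\Pi$ is a finite set of constant-free Horn clauses, with equality allowed in bodies and all head variables occurring in the body. It is an \emph{NDL program} if no predicate depends on itself. A program with goal predicate $G$ is a \emph{rewriting} of $\omq$ if, over every $\A$, it derives $G(a)$ exactly for the certain answers $a$. Homomorphisms between data instances preserve derivable atoms. We denote by $\cost(\Pi,\A)$ the number of ground instances of clauses of $\Pi$ whose bodies are derivable over $\A$. These are the rule applications performed in materialising $\Pi$.

\emph{Monotone circuits} have binary \textsc{and}- and \textsc{or}-gates. Their \emph{nodes} are the gates and inputs, and the \emph{children} of a gate are its arguments. We write $[m]=\{1,\dots,m\}$.

\section{Upper Bounds}\label{sec:upper}

The first theorem is the tree-witness rewriting of~\cite{shallow,treelike}, specialised to paths.

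\begin{theorem}\label{thm:upper}
Every path OMQ of size $N$ whose ontology has at most $\rho\ge1$ binary predicates has an NDL-rewriting $\Pi$, computable in polynomial time, with $|\Pi|=O(\rho N^2)$ and $\cost(\Pi,\A)=O(\rho N^2|\A|)$.
\end{theorem}
\begin{proof}
Let $\mathsf{At}_j$ be the conjunction of the atoms of $\q$ whose only variable is $z_j$, and $\mathsf{At}_{j-1,j}$ that of the atoms with both $z_{j-1}$ and $z_j$. For $-1\le i<j-1$, take the atoms containing some $z_l$ with $i<l<j$, and replace $z_j$ and (if $i\ge0$) $z_i$ by $a$. Call $(i,j)$ a \emph{$\varrho$-jump} if $\T$ and $A_\varrho(a)$ entail the resulting Boolean CQ. As this is OMQ answering for a linear CQ, jumps can be found in polynomial time~\cite{treelike}. Take the goal $G_n$, the clauses $G_{-1}(x)\leftarrow\top(x)$ and $G'_0(x)\leftarrow\top(x)$, and
\begin{align*}
G_j(x)&\leftarrow G'_j(x)\land\mathsf{At}_j(x), &&\text{for }0\le j\le n,\\
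G'_j(x)&\leftarrow G_{j-1}(y)\land\mathsf{At}_{j-1,j}(y,x), &&\text{for }1\le j\le n,\\
G'_j(x)&\leftarrow G_i(x)\land A_\varrho(x), &&\text{for each $\varrho$-jump }(i,j).
\end{align*}
Suppose $\A$ contains all entailed atoms. Then $G_j(a)$ is derived iff the atoms over $z_0,\dots,z_j$ can be mapped to $\mathcal C_{\T,\A}$ with $z_j\mapsto a$. Indeed, each clause is sound for this reading. Conversely, given such a map, let $z_i$ be the last variable before $z_j$ that is sent to an individual, with $i=-1$ if there is none. Either $i=j-1$, or the variables in between are sent to one tree of nulls attached to $a$, and then $(i,j)$ is a jump. The claim follows by induction.

For arbitrary $\A$, replace each of the $O(N)$ data predicates used by a fresh one, defined by $O(N)$ clauses that list the atoms implying it. Each clause of the resulting program has $O(|\A|)$ ground instances with derivable bodies.
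\end{proof}

A direct algorithm can apply many jumps at once. We use the following result of Lotti and Romani~\cite{lotti}: for every $\eps>0$, there is an integer $K$ such that a $b^K\times b$ matrix can be multiplied by a $b\times b$ matrix in $O(b^{K+1+\eps})$ arithmetic operations.

\begin{theorem}\label{thm:alg}
For any $\rho$ and $\eps>0$, there is $c$ such that the certain answers to path OMQs of size $N$ whose ontologies have at most $\rho$ binary predicates can be computed on a RAM in time $O(N^{1+\eps}|\A|+N^c)$.
\end{theorem}
\begin{proof}
We evaluate the program above, storing $G_j$ and $G'_j$ as 0/1 columns indexed by individuals. All clauses other than those for jumps take time $O(N|\A|)$ in total. For jumps, we use divide and conquer, in the spirit of~\cite{valiant}. To process an interval of $2b$ indices, we process its first half, apply all jumps from the first half to the second, and process the second half. The middle step consists of at most $2\rho$ products of an $O(|\A|)\times b$ matrix and a $b\times b$ matrix, and so takes time $O((|\A|+b^K)\,b^{1+\eps})$. It is performed $O(N/b)$ times for each power of two $b=O(N)$. Summing over $b$ gives the bound.
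\end{proof}

\section{The Size of NDL-Rewritings}\label{sec:size}

The goal of this section is the following lower bound.

\begin{theorem}\label{thm:size}
There is an ontology $\T_\circ$ such that, for every $\eps\in(0,1)$, there are arbitrarily large path OMQs $\omq=(\T,\q)$ all of whose NDL-rewritings have size at least $|\omq|^{2-\eps}$. They can be chosen to satisfy either of the following:
\begin{itemize}
\item[(a)] $\T$ extends $\T_\circ$ with inclusions between unary predicates;
\item[(b)] $\T$ has depth $O(\eps^{-2})$ and at most $|\omq|^\eps$ binary predicates.
\end{itemize}
\end{theorem}

From now on, $k\ge5$ is a constant and $m$ is sufficiently large. Asymptotic notation refers to $m\to\infty$ and hides factors that depend on $k$.

\subsection{Register graphs}

We need dense relations that have short descriptions and no large bicliques. The next lemma is proved in Appendix~\ref{app:relation}.

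\begin{lemma}\label{lem:relation}
There are a constant $s=s(k)$ and a symmetric relation $H\subseteq[m]^2$ such that, for $1\le r\le k$, the relation
\begin{equation*}
R_r=\bigl\{(u,v)\in[m]^r\times[m]^r\mid (u_i,v_j)\in H\text{ for all }i,j\bigr\}
\end{equation*}
has the following properties:
\begin{itemize}
\item[(i)] $|R_r|\ge m^{2r-1/(2k)}$;
\item[(ii)] if $U\times V\subseteq R_r$, then $|U|<s$ or $|V|<s$;
\item[(iii)] if $u$ and $v$ are independent random variables, neither of which takes any value with probability above $1/\kappa$, then $\Pr[(u,v)\in R_r]\le(s^2/\kappa)^{1/s^2}$.
\end{itemize}
\end{lemma}

A \emph{register graph} has layers $0,\dots,L$, where $L$ depends only on $k$. Each layer is a copy of $[m]^k$, and we view its vertices as the contents of $k$ registers. The edges from layer $t-1$ to layer $t$ form \emph{transition} $t$, which is of one of two kinds.
\begin{itemize}
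\item[--] An \emph{easy} transition rewrites one designated register, or none. Two vertices are joined iff they agree on all other registers.
\item[--] A \emph{hard} transition of \emph{order} $r\ge1$ rewrites the first $r$ registers. Its edges go from $(u,p)$ to $(v,p)$, for $(u,v)\in R_r$ and $p\in[m]^{k-r}$.
\end{itemize}
The \emph{key} of a vertex at a transition is the tuple of values of the registers that are not rewritten. A \emph{walk} $\pi=(\pi_0,\dots,\pi_L)$ has one vertex in each layer, with $\pi_{t-1}$ and $\pi_t$ having the same key $p_t(\pi)$ at transition $t$. A walk is a \emph{path} if all its steps are edges, that is, if it also respects the relations $R_r$.

\subsection{From graphs to OMQs}\label{sec:encoding}

Take a register graph and number its vertices $1,\dots,n$, layer by layer. Add a source $0$ with edges to the first layer and a target $n+1$ with edges from the last. We represent this graph by words $\alpha_i\in\Gamma^d$ and boxes $\beta_j=\beta_j^1\times\dots\times\beta_j^d\subseteq\Gamma^d$, so that there is an edge from $i$ to $j$ iff $i<j$ and $\alpha_i\in\beta_j$.

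In the \emph{short} representation, $\Gamma=[m]$ and $d=k^2+1$. One coordinate checks that the layers are consecutive. The others are indexed by pairs $(e,e')$ of registers. At $(e,e')$, the word of a vertex $z$ has the letter $z_e$. The box of a vertex $z'$ in layer $t\ge1$ has
\begin{itemize}
\item[--] the set $\{z'_e\}$, if $e=e'$ is not rewritten by transition $t$;
\item[--] the set of $H$-neighbours of $z'_{e'}$, if transition $t$ is hard and rewrites both $e$ and $e'$.
\end{itemize}
All remaining sets are $[m]$, and the remaining letters of $\alpha_0$ are arbitrary. Only $O(m)$ distinct sets occur.

The \emph{binary} representation has $\Gamma=\{0,1\}$ and $d=(k^2+1)m$. It replaces each letter $\gamma$ by the $\gamma$th unit vector of length $m$. It replaces each set $\Sigma$ by the box with $\{0,1\}$ in the positions from $\Sigma$ and $\{0\}$ in the others.

For either representation, consider the following axioms, where $\gamma\in\Gamma$ and $\Sigma$ ranges over the sets just described:
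\begin{align*}
A(x)&\to\exists y\,\bigl(\mathit{Push}_\gamma(x,y)\land\textstyle\bigwedge_{\Sigma\ni\gamma}\mathit{Pop}_\Sigma(y,x)\land A(y)\bigr),\\
A(x)&\to\exists y\,\bigl(\mathit{Open}(x,y)\land\mathit{Close}(y,x)\land C(y)\land F(y)\bigr),\\
C(x)&\to\exists y\,\bigl(F(y)\land\textstyle\bigwedge_P(P(x,y)\land P(y,x))\bigr).
\end{align*}
In the last axiom, $P$ ranges over the binary predicates shown in the first two and over two further ones, $E_0$ and $E_1$. For the binary representation, these axioms do not depend on the graph, $k$ or $m$. They form the ontology $\T_\circ$.

From $A(a)$, the axioms generate a tree of elements $a\sigma$, for $\sigma\in\Gamma^*$, each with a \emph{pocket} of two nulls in $F$. Like the padding edges of~\cite[Section~4.2]{source}, a pocket can absorb any even number of binary atoms.

Assign to each vertex $j\in[n]$ a \emph{test} $\theta_j$. This is either a word of even length over $\{E_0,E_1\}$ or a fresh unary predicate $X_j$; in the latter case we add the axiom $F(x)\to X_j(x)$. We read words as chains of atoms: a binary predicate leads to a new variable, and a unary one applies to the current variable. Let
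\begin{equation*}
\mathsf{out}_i=\mathit{Push}_{\alpha_i^1}\cdots\mathit{Push}_{\alpha_i^d}\,\mathit{Open},\qquad
\mathsf{in}_j=\mathit{Close}\,\mathit{Pop}_{\beta_j^d}\cdots\mathit{Pop}_{\beta_j^1},
\end{equation*}
and let $\q$ be the path CQ
\begin{equation*}
B\ \mathsf{out}_0\ \ \mathsf{in}_1\,\theta_1\,\mathsf{out}_1\ \cdots\ \mathsf{in}_n\,\theta_n\,\mathsf{out}_n\ \ \mathsf{in}_{n+1},
\end{equation*}
where $B$ is a unary predicate. Call a data instance \emph{plain} if it uses only $A$, $B$, $E_0$, $E_1$ and the $X_j$, and all its individuals are in $A$.

\begin{lemma}\label{lem:encoding}
An individual $b$ is a certain answer over a plain $\A$ iff the register graph has a path $\pi$ such that the chain $B\,\theta_{\pi_0}\cdots\theta_{\pi_L}$ has a match in $\A$ ending at $b$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ No null is in $B$, so a match of $\q$ starts at an individual in $B$. Suppose $\mathsf{out}_i$ starts at an individual $a$. It must lead to $a\alpha_i$ and then into its pocket. The match ends at an individual, and the only atom leading out of the pocket is the $\mathit{Close}$-atom back to $a\alpha_i$. So the match leaves by the first atom of some $\mathsf{in}_j$ with $j>i$. The rest of $\mathsf{in}_j$ can only lead back to $a$, and it does so iff $\alpha_i\in\beta_j$. If $j\le n$, then $\theta_j$ is matched in $\A$ itself, since the axioms add no $E_0$-, $E_1$- or $X_j$-atoms involving individuals. We repeat the argument with $\mathsf{out}_j$ until $j=n+1$.

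$(\Leftarrow)$ Follow the same pattern along $\pi$. The part of $\q$ between $\mathsf{out}_i$ and $\mathsf{in}_j$ has an even number of binary atoms, and so can be mapped back and forth between the two nulls of the pocket.
\end{proof}

To obtain finite depth, introduce predicates $A_0=A,A_1,\dots,A_d$. Let copies of the first axiom lead from $A_{e-1}$ to $A_e$, for $e\in[d]$, and apply the second axiom to $A_d$ only. The resulting ontology has depth $d+2$, and the proof of Lemma~\ref{lem:encoding} is unchanged.

\subsection{The hard graph}\label{sec:hard}

Our graph consists of $J=2k+5$ \emph{segments} of $2k+1$ transitions each, so $L=J(2k+1)$. Segment $j$ runs from layer $c_{j-1}$ to layer $c_j$, where $c_j=j(2k+1)$. Its first $k$ transitions are easy and rewrite registers $1,\dots,k$ in turn, and its last $k$ do the same in the opposite order. The central transition, $h_j=c_{j-1}+k+1$, is hard of order $r_j$, where
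\begin{equation*}
(r_1,\dots,r_J)=(k,\,k-1,\dots,1,\ 0,0,0,0,0,\ 1,\dots,k-1,\,k).
\end{equation*}
Order $0$ stands for an easy transition that rewrites nothing. A hard transition $h_j$ is \emph{early} if $j\le k$, and \emph{late} otherwise. The graph is invariant under reversing the order of the layers.

Let $f$ be the monotone function that has a variable for each vertex and equals 1 iff all vertices of some path are set to 1.

\begin{theorem}\label{thm:circuit}
For every $k\ge5$ and all sufficiently large $m$, every monotone circuit for $f$ has at least $m^{2k-8}$ gates.
\end{theorem}

Informally, a circuit verifies a path by growing an interval of layers. To move the right end of the interval across an early transition of order $r$, it has to remember $k+r$ registers. A left end resting at such a transition takes another $k-r$. As the orders change slowly, about $2k$ registers are needed wherever the interval starts.

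For the proof, suppose that $f$ has a circuit with $S<m^{2k-8}$ gates, and so with at most $m^{2k}$ nodes.

\subsubsection{Rejected inputs}

For every transition $t$ and key $p$, take an independent random variable $y_{t,p}$. Its value \emph{switches on} some vertices with key $p$ in layers $t-1$ and $t$. The value $\back$ switches on all those in layer $t-1$, and $\forth$ all those in layer $t$.
\begin{itemize}
\item[--] If $t$ is easy, then $y_{t,p}$ is $\back$ or $\forth$, each with probability $1/2$.
\item[--] If $t$ is early of order $r$, then $y_{t,p}$ is $\back$ with probability $1/2$, and otherwise a uniformly random $b\in[m]^r$. The value $b$ switches on $(b,p)$ in layer $t$, and all $(u,p)$ with $(u,b)\notin R_r$ in layer $t-1$.
\item[--] If $t$ is late, we use the mirror image: $\forth$ replaces $\back$, and the two layers are exchanged.
\end{itemize}
We identify $y=(y_{t,p})$ with the input that sets to 1 the vertices switched on by some $y_{t,p}$. No transition switches on both ends of one of its edges. Since a path has $L+1$ vertices and only $L$ transitions, $f(y)=0$ for every $y$.

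A \emph{cell} is a set of points $y$ obtained by choosing one key $p_t$ for each $t$ and prescribing the values of the $y_{t,p_t}$. There are at most $m^{3kL}$ cells, each of probability at least $m^{-2kL}$. Put $\delta=m^{-6kL}$. Starting from the set $Y$ of all points, we repeatedly delete from $Y$ any set that violates the following condition:
\begin{equation}\label{eq:clean}
\text{for each node $g$ and cell $\mathcal K$, the set $\{y\in Y\cap\mathcal K\mid g(y)=0\}$ is empty or has probability $\ge\delta$.}
\end{equation}
Each pair $(g,\mathcal K)$ causes at most one deletion, so the total probability deleted is at most $m^{2k+3kL}\delta<m^{-2kL}$. The final $Y$ therefore satisfies~\eqref{eq:clean} and intersects every cell.

\subsubsection{Critical points}

For $0\le a\le J$, call $y$ \emph{$a$-critical} for a path $\pi$ if it fulfils the following \emph{demands}, one for each transition $t$:
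\begin{equation*}
y_{t,p_t(\pi)}\text{ switches on }\pi_{t-1}\text{ if }t\le c_a,\qquad\text{and switches on }\pi_t\text{ if }t>c_a.
\end{equation*}
Such a $y$ sets to 1 all vertices of $\pi$ except $\pi_{c_a}$. The $a$-critical points form a nonempty union of cells with keys $p_t(\pi)$. For a node $g$, let
\begin{equation*}
\Delta_g(\pi)=\bigl\{a\mid g(y)=0\text{ for some }y\in Y\text{ that is $a$-critical for }\pi\bigr\}.
\end{equation*}
Say that $g$ \emph{accepts} $\pi$ if it outputs 1 when exactly the vertices of $\pi$ are set to 1. Then:
\begin{itemize}
\item[(C1)] the output node $g$ accepts $\pi$ and has $\Delta_g(\pi)=\{0,\dots,J\}$;
\item[(C2)] if an input node $g$ accepts $\pi$, then $|\Delta_g(\pi)|\le1$;
\item[(C3)] if a gate $g$ accepts $\pi$ and $a\in\Delta_g(\pi)$, then some child $g'$ accepts $\pi$ and has $a\in\Delta_{g'}(\pi)$.
\end{itemize}
For (C3), take a child that outputs 0 on the critical point if $g$ is an \textsc{and}-gate, and a child that accepts $\pi$ if it is an \textsc{or}-gate.

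We say that, on $\pi$, a node $g$ \emph{falls at $j$} if $\Delta_g(\pi)$ contains $j-1$ but not $j$, and \emph{rises at $j$} if it contains $j$ but not $j-1$. Two walks \emph{meet} in a layer if their vertices there differ in at most one register. The \emph{$j$-context} of a walk $\pi$ is the (possibly empty) tuple of vertices $\pi_{h_i}$ with $j<i\le k$. Let $\kappa=\ln^2m$ and $\Lambda=\kappa^{3L+2}$.

The next lemma, proved in Appendix~\ref{app:lists}, says that a node can fall or rise only on a small family of paths.

\begin{lemma}\label{lem:lists}
For every node $g$, every $1\le j\le k+5$ and every $j$-context, there is a list of at most $\Lambda$ paths with the following property: every path with this context on which $g$ falls at $j$ meets a listed path in some layer of segment $j$. The same holds for `rises', with a list of at most $\Lambda m^{r_j}$ paths.
\end{lemma}

\subsubsection{Counting paths}

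Fix such lists. For a walk $\pi$ and a layer $t$ of segment $j\le k+5$, let $\mathsf{Fall}(g,j,t)$ be the event that $\pi$ meets, in layer $t$, a path from the `fall' list for $g$, $j$ and the $j$-context of $\pi$. Define $\mathsf{Rise}(g,j,t)$ in the same way. Both events depend only on the vertices $\pi_{\ge t}$.

A uniformly random walk can be generated from right to left, by drawing fresh values for the rewritten registers. Given $\pi_{\ge h_{j+1}}$, the $j$-context is known. Moreover, $\pi_t$ is uniformly distributed for each layer $t$ of segment $j$, because all registers are rewritten between layers $c_j$ and $h_{j+1}$. Given $\pi_{\ge h_j}$, the first $r_j$ registers of $\pi_t$ are still uniformly distributed if $t<h_j$. Hence
\begin{align}
\Pr[\mathsf{Fall}(g,j,t)\mid\pi_{\ge h_{j+1}}]&\le k\Lambda\, m^{1-k},\label{eq:fall}\\
\Pr[\mathsf{Rise}(g,j,t)\mid\pi_{\ge h_{j+1}}]&\le k\Lambda\, m^{1-k+r_j},\label{eq:rise}\\
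\Pr[\mathsf{Fall}(g,j,t)\mid\pi_{\ge h_j}]&\le k\Lambda\, m^{1-r_j},\qquad\text{for }t<h_j.\label{eq:cross}
\end{align}
The constraints at the $2k$ hard transitions are independent. So, by Lemma~\ref{lem:relation}~(i), a random walk is a path with probability at least $1/m$.

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Order the nodes so that children precede their gates. For a path $\pi$, let $g^*$ be the first node that accepts $\pi$ and has three consecutive numbers $a,a+1,a+2$ in $\Delta_{g^*}(\pi)$. By (C1) and (C2), it exists and is a gate. Reversing the layers preserves $f$, the distribution of $y$ and condition~\eqref{eq:clean}, and turns $a$ into $2k+3-a$. We may therefore assume that $a\le k+1$ for at least half of all paths. Let $\pi$ be one of them.

By (C3), there is a sequence $g_0,\dots,g_e$ in which $g_0$ is an input, each node is a child of the next, $g_e$ is a child of $g^*$, and every $g_i$ accepts $\pi$ and has $a\in\Delta_{g_i}(\pi)$. There is also a child $g_{e+1}$ of $g^*$ that accepts $\pi$ and has $a+2\in\Delta_{g_{e+1}}(\pi)$.

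By the choice of $g^*$, none of these sets $\Delta_{g_i}(\pi)$ contains three consecutive numbers. So each $g_i$ with $i\le e$ falls at some $j_i\in\{a+1,a+2\}$, and $j_0=a+1$ by (C2). Likewise, $g_{e+1}$ falls at some $j_{e+1}\in\{a+3,a+4\}$. As $a+4\le k+5$, Lemma~\ref{lem:lists} gives layers $t_i$ such that $\pi$ satisfies all events $\mathcal E_i=\mathsf{Fall}(g_i,j_i,t_i)$. Since $t_0<h_{a+2}\le t_{e+1}$, there is $i\le e$ with
\begin{equation*}
t_i<h_{a+2}\le t_{i+1}.
\end{equation*}
Now regard $\mathcal E_i$ and $\mathcal E_{i+1}$ as events for a random walk. The latter depends only on $\pi_{\ge h_{a+2}}$ and, by~\eqref{eq:fall}, has probability at most $k\Lambda m^{1-k}$. There are three cases.
\begin{itemize}
\item[--] If $j_i=a+1$, then $\Pr[\mathcal E_i\cap\mathcal E_{i+1}]\le(k\Lambda)^2m^{2-2k}$ by~\eqref{eq:fall}.
\item[--] If $j_i=a+2$ and $a\le1$, then $r_{a+2}\ge k-2$, and so $\Pr[\mathcal E_i\cap\mathcal E_{i+1}]\le(k\Lambda)^2m^{4-2k}$ by~\eqref{eq:cross}.
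\item[--] If $j_i=a+2$ and $a\ge2$, then $g_i$ rises at some $j\in\{a-1,a\}$, so our path also satisfies an event $\mathcal E=\mathsf{Rise}(g_i,j,t)$. Both $\mathcal E_i$ and $\mathcal E_{i+1}$ depend only on $\pi_{\ge c_{a+1}}$, and $c_{a+1}\ge h_{j+1}$. Since $r_j\le r_{a+2}+3$, inequalities~\eqref{eq:rise} and~\eqref{eq:cross} give
\begin{equation*}
\Pr[\mathcal E\cap\mathcal E_i\cap\mathcal E_{i+1}]\le(k\Lambda)^3\,m^{(1-k+r_j)+(1-r_{a+2})+(1-k)}\le(k\Lambda)^3m^{6-2k}.
\end{equation*}
\end{itemize}
Thus half of all paths are covered by events of probability at most $(k\Lambda)^3m^{6-2k}$. Each such event is specified by the pair $(g_i,g_{i+1})$ and by indices of segments and layers, for which there are $O(1)$ choices. The pair consists of a child and its gate, or of children of the same gate, so there are $O(S)$ events. It follows that $1/(2m)\le O(S\Lambda^3m^{6-2k})$. As $\Lambda$ is polylogarithmic in $m$, this contradicts $S<m^{2k-8}$.
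\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $k=\lfloor10/\eps\rfloor+1$. Encode the hard graph as in Section~\ref{sec:encoding}, with tests $\theta_j=X_j$. Consider the instances that consist of $A(a)$, $B(a)$ and some of the $X_j(a)$. By Lemma~\ref{lem:encoding}, $a$ is a certain answer iff $f=1$ on the corresponding input. As in~\cite{price}, replacing all variables of an NDL-rewriting $\Pi$ by $a$ yields a monotone circuit for $f$ with at most $|\Pi|$ gates. Hence $|\Pi|\ge m^{2k-8}$.

The binary representation gives an OMQ as in~(a) of size $O(m^{k+1})$. The short one gives an OMQ of size $\Theta(m^k)$ whose ontology has depth $k^2+3$ and $O(m)$ binary predicates, as in~(b). It remains to note that $(2k-8)/(k+1)>2-\eps$.
\end{proof}

\section{Evaluation with a Fixed Ontology}\label{sec:fixed}

The ontologies in Theorem~\ref{thm:size}~(a) grow because each vertex has its own unary predicate. For the cost of evaluation, $\T_\circ$ alone is enough.

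\begin{theorem}\label{thm:fixed}
For every $\eps\in(0,1)$, there are arbitrarily large path CQs $\q$ with the following property. For every datalog rewriting $\Pi$ of $(\T_\circ,\q)$ and every $M\ge|\q|^2$, there is a data instance $\A$ with $|\A|\le M$ and $\cost(\Pi,\A)\ge|\q|^{2-\eps}M$.
\end{theorem}
\begin{proof}
Let $k\ge\max(5,3/\eps)$, and take the register graph with two layers and one hard transition of order $k$. Give the tuples $u\in[m]^k$ distinct codes $\bar u\in\{E_0,E_1\}^l$, where $l=\lceil k\log_2m\rceil$, and let the test of a vertex $u$ be $\bar u\bar u$. The binary representation gives a CQ $\q$ of size $\Theta(m^{k+1})$. By Lemma~\ref{lem:encoding}, its certain answers over a plain instance are the individuals reached from $B$ along a word in
\begin{equation*}
W=\{\bar u\bar u\bar v\bar v\mid(u,v)\in R_k\}.
\end{equation*}
For $w\in W$, let $\A_w$ be the plain instance with individuals $0,\dots,4l$, the atom $B(0)$, and the atoms $w_i(i-1,i)$, where $w_i$ is the $i$th letter of $w$. Fix a derivation tree of the goal $G(4l)$ over each $\A_w$.

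Suppose first that a ground clause in one of these trees mentions individuals $i,i'$ with $|i-i'|\ge2$. Replace each of them by $\lfloor M/16\rfloor$ copies. The new instance has at most $M$ atoms, and each choice of a copy of $i$ and a copy of $i'$ gives a different ground clause with a derivable body. So the cost is at least $\lfloor M/16\rfloor^2\ge|\q|^{2-\eps}M$.

We may thus assume that the individuals of each ground clause in our trees lie in a set $\{i,i+1\}$. If a clause or atom in the tree for $w$ mentions both $i$ and $i+1$, we \emph{tag} it with the letter $w_{i+1}$. Clauses and atoms with different tags are regarded as different. The \emph{position} of an atom is its least individual.

Let $\mathcal N$ be the plain instance whose individuals are $*$ and all suffixes of words in $W$. It contains $B(*)$ and the following atoms, for $E\in\{E_0,E_1\}$:
\begin{itemize}
\item[--] $E(x,*)$, for every individual $x$;
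\item[--] for every suffix $\sigma$, the atom $E(E\sigma,\sigma)$ if $E\sigma$ is a suffix, and $E(*,\sigma)$ otherwise.
\end{itemize}
A match of $w\in W$ that ends at the empty suffix must start at the individual $w$, which is not in $B$. So the empty suffix is not an answer over $\mathcal N$. On the other hand, the map $\lambda_w\colon i\mapsto w_{>i}$ preserves all atoms of $\A_w$ except $B(0)$. Descending from the root of the tree for $w$, we therefore find a branch of atoms from $G(4l)$ to $B(0)$ whose $\lambda_w$-images are not derivable over $\mathcal N$. Call it the \emph{main branch}. It has no nullary atoms, because $\A_w$ maps homomorphically to $*$.

We claim that if an atom $\alpha$ with position $i$ occurs in the tree for $w'$ and on the main branch for $w$, then
\begin{equation}\label{eq:splice}
w'_{\le i}\,w_{>i}\in W.
\end{equation}
Suppose that this word, $\tau$, is not in $W$. Let $i^+$ be the greatest individual of $\alpha$. Thanks to the tags, $\tau$ and $w'$ have the same first $i^+$ letters. Map each $e\le i^+$ to $\tau_{>e}$ if this is an individual of $\mathcal N$, and map everything else to $*$. By the definition of $\mathcal N$, this preserves the binary atoms of $\A_{w'}$. It preserves $B(0)$ because $\tau\notin W$. This homomorphism agrees with $\lambda_w$ on $\alpha$, so $\lambda_w(\alpha)$ is derivable, a contradiction.

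Identify the words in $W$ with the pairs $(u,v)\in R_k$. Let $U(\alpha)$ be the set of $u$ such that $\alpha$ occurs in the tree for some $(u,v)$. Let $V(\alpha)$ be the set of $v$ such that $\alpha$ occurs on the main branch for some $(u,v)$. For an atom $\alpha$ on a main branch, with position $i$, property~\eqref{eq:splice} gives the following:
\begin{itemize}
\item[--] if $i=3l$, then $|V(\alpha)|=1$, and if $i=l$, then $|U(\alpha)|=1$;
\item[--] if $l\le i\le3l$, then $U(\alpha)\times V(\alpha)\subseteq R_k$, so $|U(\alpha)|<s$ or $|V(\alpha)|<s$.
\end{itemize}
Positions change by at most one along a main branch, so part of it leads from $3l$ to $l$ within this range. Hence the branch passes through a ground clause whose head $\alpha$ has $|V(\alpha)|<s$ and one of whose body atoms $\alpha'$ has $|U(\alpha')|<s$. Charge the pair $(u,v)$ to this clause. Every pair charged to it lies in $U(\alpha')\times V(\alpha)$. So, after removing the tags, we still have at least $|R_k|/(2s^2)\ge m^{2k-1}/(2s^2)$ distinct ground clauses.

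All their bodies are derivable over the union of the $\A_w$, which has $O(\log m)$ atoms. Let $\A$ consist of as many disjoint copies of this union as fit into $M$ atoms. Then $\cost(\Pi,\A)=\Omega(Mm^{2k-1}/\log m)$. This exceeds $|\q|^{2-\eps}M$, since $(2k-1)/(k+1)>2-\eps$.
\end{proof}

The infinite depth of $\T_\circ$ is necessary here. For a fixed ontology of finite depth, the linear rewriting of~\cite[Section~3.3]{source} for a path CQ $\q$ has size $O(|\q|)$ and cost $O(|\q||\A|)$.

\section{Conclusions}\label{sec:concl}

For path OMQs with a sufficiently large constant number of binary predicates in the ontology, the optimal exponent of $N$ is 2, both for the size of NDL-rewritings and for the cost of materialising datalog rewritings. The linear growth seen in the experiments of~\cite{source} therefore cannot be guaranteed by any choice of splitting points, or by any other NDL-rewriting algorithm. Direct answering has exponent 1 on large data, so optimality in terms of complexity classes can conceal an almost linear loss.

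Several questions remain. We have not shown that the size bound of Theorem~\ref{thm:size} holds for a completely fixed ontology, even for rewritings of bounded width; Theorem~\ref{thm:fixed} bounds their cost instead. If the number of binary predicates is unrestricted, our results place the exponent for size between 2 and 3. Finally, it would be interesting to find the exact exponents for CQs with three or more leaves.

\appendix

\section{Proofs for Section~\ref{sec:size}}

\subsection{Lemma~\ref{lem:relation}}\label{app:relation}

\begin{proof}
Let $\eta=1/(2k^3)$ and $s_0=6k^3$. In a random graph on $[m]$ with edge probability $2m^{-\eta}$, the expected number of copies of $K_{s_0,s_0}$ is at most $m^{2s_0}\,2^{s_0^2}m^{-3s_0}=o(1)$. With probability $1-o(1)$, the graph has at least $m^{2-\eta}$ ordered adjacent pairs. Let $H$ be the adjacency relation of a graph that has this many pairs and no $K_{s_0,s_0}$, and put $s=s_0^k$.

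For any relation $R$ and independent copies $u_1,\dots,u_e$ and $v_1,\dots,v_e$ of independent random variables $u$ and $v$, two applications of Jensen's inequality give
\begin{equation}\label{eq:jensen}
\Pr[(u_i,v_j)\in R\text{ for all }i,j]\ \ge\ \Pr[(u,v)\in R]^{e^2}.
\end{equation}
With $R=H$, $e=r$ and uniform $u,v$, this yields~(i).

Any $s$ tuples in $[m]^r$ take at least $s_0$ values in some coordinate. So a counterexample to~(ii) would give a $K_{s_0,s_0}$ in $H$.

For~(iii), use~\eqref{eq:jensen} with $R=R_r$ and $e=s$. By~(ii), the event on the left requires two of the $u_i$ or two of the $v_j$ to coincide, which has probability at most $s^2/\kappa$.
\end{proof}

\subsection{Lemma~\ref{lem:lists}}\label{app:lists}

\begin{proof}
Let $(a,a')=(j-1,j)$ in the case of a fall, and $(a,a')=(j,j-1)$ in the case of a rise. Among the paths $\pi$ that have the given context and satisfy $a\in\Delta_g(\pi)$ and $a'\notin\Delta_g(\pi)$, take a maximal set $\B_0$ no two members of which meet in a layer of segment $j$. It suffices to show that $|\B_0|\le\Lambda\mu$, where $\mu=1$ for a fall and $\mu=m^{r_j}$ for a rise. Suppose not. We find $y\in Y$ with $g(y)=0$ that is $a'$-critical for a member of $\B_0$, which is a contradiction.

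\smallskip\noindent\emph{Step 1: a spread subfamily.}
For each $\pi\in\B_0$, choose a cell $\mathcal K(\pi)$ of $a$-critical points, with keys $p_t(\pi)$, that contains some $y\in Y$ with $g(y)=0$. Let $b_t(\pi)$ be the value it prescribes at transition $t$. We call the $3L+1$ functions $\pi_t$, $p_t(\pi)$ and $b_t(\pi)$ the \emph{attributes} of $\pi$.

While some non-constant attribute takes one value on more than a $1/\kappa$ fraction of the family, keep only the paths with that value. Each attribute is used at most once, so we end with a family $\B$ of size greater than $\kappa\mu$. On $\B$, each attribute is either constant or \emph{spread}, meaning that it takes no value on more than a $1/\kappa$ fraction.

Call a transition $t$ \emph{fixed} if $p_t$ is constant on $\B$, and \emph{free} otherwise. We note three facts.
\begin{itemize}
\item[--] The early transitions after segment $j$ are fixed, as the context is common.
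\item[--] The easy transitions of segment $j$ are free, as paths with the same key there would meet.
\item[--] For a rise, $h_j$ is free, as the vertices $\pi_{h_j}$ are distinct and there are more than $m^{r_j}$ of them.
\end{itemize}
Below, the \emph{demands of} a path are those of $a'$-criticality. Outside segment $j$, they coincide with those of $a$-criticality.

\smallskip\noindent\emph{Step 2: fixed transitions.}
Choose $\pi,\pi'\in\B$ independently and uniformly. We show that, for each fixed $t$, the value $b_t(\pi)$ fulfils the demand of $\pi'$ at $t$ with probability $1-o(1)$.
\begin{enumerate}
\item If $t$ is easy, then it lies outside segment $j$, and $b_t(\pi)$ is the value demanded by every path.
\item If $t$ is early and comes after segment $j$, then $b_t(\pi)$ switches on $\pi_t$. As the context is common, $\pi_t=\pi'_t$.
\item If $t$ is early of order $r$ and comes before segment $j$, then $b_t(\pi)$ switches on $\pi_{t-1}$, and $b_t(\pi')$ switches on $\pi'_{t-1}$. So the demand is always fulfilled if one of the attributes $b_t$ and $\pi_{t-1}$ is constant. Otherwise both are spread. Write $\pi'_{t-1}=(u',p)$; then $u'$ is spread because $p$ is constant. The demand fails only if $(u',b_t(\pi))\in R_r$, which has probability $o(1)$ by Lemma~\ref{lem:relation}~(iii).
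\item If $t$ is late, then it comes after segment $j$, and the mirror image of case~3 applies.
\item If $t=h_j$ is hard, then we are dealing with a fall. Write $\pi_t=(v,p)$ and $\pi'_{t-1}=(u',p)$. By $a$-criticality, $b_t(\pi)=v$. The demand of $\pi'$ is to switch on $\pi'_{t-1}$, and it fails only if $(u',v)\in R_{r_j}$. As the members of $\B$ do not meet in segment $j$, both $u'$ and $v$ are spread. Lemma~\ref{lem:relation}~(iii) applies again.
\end{enumerate}
There are at most $L$ fixed transitions. By averaging, there are $\pi\in\B$ and $\B'\subseteq\B$ with $|\B'|\ge|\B|/2$ such that every point of $\mathcal K(\pi)$ fulfils the demands of every $\pi'\in\B'$ at all fixed transitions.

\smallskip\noindent\emph{Step 3: free transitions.}
We show that, with probability $1-e^{-\Omega(\kappa)}$, a random $y$ fulfils the demands of some $\pi'\in\B'$ at all free transitions. Call $h_j$ \emph{exceptional} if it is hard and we are dealing with a rise. At any other free transition, a demand is fulfilled with probability at least $1/2$. This is clear for easy transitions. For early ones the value $\back$ fulfils the demand, and for late ones $\forth$ does.

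Let $Z$ be the fraction of paths in $\B'$ whose demands are fulfilled at all non-exceptional free transitions. Then $\mathbb E Z\ge2^{-L}$. Changing $y_{t,p}$, for such a transition $t$, changes $Z$ by at most the fraction $w_{t,p}$ of paths in $\B'$ with key $p$ at $t$. As $p_t$ is spread on $\B$, we have $w_{t,p}\le2/\kappa$. Also $\sum w_{t,p}\le L$, and so $\sum w_{t,p}^2\le2L/\kappa$. The bounded differences inequality~\cite{mcdiarmid} states that
\begin{equation*}
\Pr[Z\le\mathbb EZ-\zeta]\le\exp\bigl(-2\zeta^2/\textstyle\sum w_{t,p}^2\bigr).
\end{equation*}
Hence $Z>2^{-L-1}$ with probability $1-e^{-\Omega(\kappa)}$. If there is no exceptional transition, this proves our claim.

Otherwise, fix the variables at the other transitions so that $Z>2^{-L-1}$. At least $2^{-L-2}\kappa m^{r_j}$ paths are then counted by $Z$. They have distinct vertices $(v,p)$ in layer $h_j$, and each demands $y_{h_j,p}=v$. If $n_p$ of them have key $p$, then all these demands fail with probability
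\begin{equation*}
\prod_p\Bigl(1-\frac{n_p}{2m^{r_j}}\Bigr)\le\exp(-2^{-L-3}\kappa),
\end{equation*}
and the claim follows again.

\smallskip
Since $\kappa=\ln^2m$, the failure probability in Step~3 is less than $\delta=m^{-6kL}$. By~\eqref{eq:clean}, the set $\{y\in Y\cap\mathcal K(\pi)\mid g(y)=0\}$ has probability at least $\delta$. So it contains a point that fulfils the demands of some $\pi'\in\B'$ at all free transitions and, by Step~2, at all fixed ones. Thus $a'\in\Delta_g(\pi')$, contrary to $\pi'\in\B_0$.
\end{proof}

\begin{thebibliography}{17}

\bibitem{source}
M.~Bienvenu, S.~Kikot, R.~Kontchakov, V.~V. Podolskii, V.~Ryzhikov, and M.~Zakharyaschev.
The complexity of ontology-based data access with OWL~2~QL and bounded treewidth queries.
In {\em Proc.\ of PODS}, 2017. arXiv:1702.03358.

\bibitem{jacm}
M.~Bienvenu, S.~Kikot, R.~Kontchakov, V.~V. Podolskii, and M.~Zakharyaschev.
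Ontology-mediated queries: combined complexity and succinctness of rewritings via circuit complexity.
{\em Journal of the ACM}, 65(5), 2018.

\bibitem{treelike}
M.~Bienvenu, S.~Kikot, and V.~V. Podolskii.
Tree-like queries in OWL~2~QL: succinctness and complexity results.
In {\em Proc.\ of LICS}, pages 317--328, 2015.

\bibitem{dllite}
D.~Calvanese, G.~De~Giacomo, D.~Lembo, M.~Lenzerini, and R.~Rosati.
Tractable reasoning and efficient query answering in description logics: the {\em DL-Lite} family.
{\em Journal of Automated Reasoning}, 39(3):385--429, 2007.

\bibitem{ggks}
A.~Garg, M.~G\"o\"os, P.~Kamath, and D.~Sokolov.
Monotone circuit lower bounds from resolution.
In {\em Proc.\ of STOC}, 2018.

\bibitem{price}
G.~Gottlob, S.~Kikot, R.~Kontchakov, V.~V. Podolskii, T.~Schwentick, and M.~Zakharyaschev.
The price of query rewriting in ontology-based data access.
{\em Artificial Intelligence}, 213:42--59, 2014.

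\bibitem{haken}
A.~Haken.
The intractability of resolution.
{\em Theoretical Computer Science}, 39:297--308, 1985.

\bibitem{jukna}
S.~Jukna.
Disproving the single level conjecture.
{\em SIAM Journal on Computing}, 36(1):83--98, 2006.

\bibitem{shallow}
S.~Kikot, R.~Kontchakov, V.~V. Podolskii, and M.~Zakharyaschev.
On the succinctness of query rewriting over shallow ontologies.
In {\em Proc.\ of CSL-LICS}, 2014.

\bibitem{lotti}
G.~Lotti and F.~Romani.
On the asymptotic complexity of rectangular matrix multiplication.
{\em Theoretical Computer Science}, 23:171--185, 1983.

\bibitem{sunflowers}
S.~Lovett, R.~Meka, I.~Mertz, T.~Pitassi, and J.~Zhang.
Lifting with sunflowers.
In {\em Proc.\ of ITCS}, 2022.

\bibitem{mcdiarmid}
C.~McDiarmid.
On the method of bounded differences.
In {\em Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{mehlhorn}
K.~Mehlhorn.
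Some remarks on Boolean sums.
{\em Acta Informatica}, 12:371--375, 1979.

\bibitem{nechiporuk}
E.~I. Nechiporuk.
On a Boolean matrix.
{\em Problemy Kibernetiki}, 21:237--240, 1969.

\bibitem{razborov}
A.~A. Razborov.
Lower bounds on the monotone complexity of some Boolean functions.
{\em Doklady Akademii Nauk SSSR}, 281(4):798--801, 1985.

\bibitem{valiant}
L.~G. Valiant.
General context-free recognition in less than cubic time.
{\em Journal of Computer and System Sciences}, 10(2):308--315, 1975.

\bibitem{yannakakis}
M.~Yannakakis.
Algorithms for acyclic database schemes.
In {\em Proc.\ of VLDB}, pages 82--94, 1981.

\end{thebibliography}

\end{document}
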